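\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Border rank and the compatibility of\\ correlation matrices with Beta margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $k\ge2$ and $\binom{k+1}2\le d<\binom{k+2}2$. The spherical construction of Devroye and Letac realises every $d\times d$ correlation matrix with $\mathrm{Beta}(\alpha,\alpha)$ margins when $\alpha\ge(k-1)/2$. We prove that this range of $\alpha$ is best possible if and only if $d$ is at least the real border rank of $|x|^4$ on $\R^k$. Hence, for $\alpha$ in a non-explicit interval just below $(k-1)/2$, Phillips's fourth-moment argument, run with signed weights, finds the exact dimension in which compatibility first fails. We also characterise the individual extreme correlation matrices of rank $k\ge3$ that can be realised with some $\alpha<(k-1)/2$. For a generic one, this is possible exactly when $d<\binom{k+3}4$.
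\end{abstract}

\section{Introduction}

A law $F$ on $\R$ is standardised when its mean is $0$ and its variance is $1$. Let $P_d$ denote the set of $d\times d$ correlation matrices, and $S_d^F\subseteq P_d$ the set of those belonging to a random vector with every margin $F$. For uniform $F$, the question whether $S_d^F=P_d$ goes back to Embrechts, McNeil and Straumann \cite{EMS}. We study it for the standardised $\mathrm{Beta}(\alpha,\alpha)$ law $F_\alpha$, $\alpha>0$, whose fourth moment is $3(2\alpha+1)/(2\alpha+3)$.

Devroye and Letac \cite{DL} realised the extreme points of $P_d$ by projecting spherically symmetric vectors. Their argument gives
\begin{equation}\label{eq:sph}
 S_d^{F_\alpha}=P_d\qquad\text{if}\quad d<\tbinom{k+2}2\quad\text{and}\quad\alpha\ge\tfrac{k-1}2 .
\end{equation}
In the other direction, equality fails for uniform margins ($\alpha=1$) in dimension $12$ by Wang, Wang and Wang \cite{WWW}, in dimension $11$ by Phillips \cite{Ph}, and in dimension $10$ by Wang and Zhang \cite{WZ}. Phillips also showed that it fails for arcsine margins ($\alpha=\frac12$) in dimension $6$. Both of his proofs write $|x|^4$ as a weighted sum of fourth powers and apply Jensen's inequality. He observes that eleven terms are needed on $\R^4$, so that such identities cannot reach dimension $10$.

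We show that this limitation of the method is a real feature of the problem. Let $b_k$ be the \emph{real border rank} of $|x|^4$ on $\R^k$, that is, the least $d$ for which $|x|^4$ is a limit of forms $\sum_{j=1}^dc_j\ip{a_j}x^4$ with $a_j\in\R^k$ and $c_j\in\R$. Theorem~\ref{thm:main} provides, for every $k\ge2$, an $\varepsilon_k>0$ such that
\[
 S_d^{F_\alpha}=P_d\iff d<b_k\qquad\text{whenever}\quad \tfrac{k-1}2-\varepsilon_k<\alpha<\tfrac{k-1}2 .
\]
This gives a necessary and sufficient condition, in every dimension $d\ge3$, for \eqref{eq:sph} to be sharp. For $k=2,\dots,8$ one has $b_k=3,6,11,16,22,28,37$. In particular, Phillips's $11\times11$ matrix is a counterexample of least size for $\alpha$ just below $\frac32$. The proof uses compactness and gives no value for $\varepsilon_k$. Nor do we compute every $b_k$: deciding whether $b_k=\binom{k+1}2$ is the open problem of whether $\R^k$ contains that many equiangular lines.

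Our second result concerns one matrix at a time, in any dimension. Theorem~\ref{thm:single} shows that an extreme point of rank $k\ge3$ can be realised with some $\alpha<(k-1)/2$ unless a polynomial vanishing on the unit sphere prevents it. For generic matrices this first happens in dimension $\binom{k+3}4$, far above $b_k\sim k^2/2$.

The work in both theorems lies in proving existence, because for $\alpha<(k-1)/2$ no spherically symmetric law on $\R^k$ has margins $F_\alpha$.

\section{Reducing the problem}\label{sec:red}

Throughout, $N=\binom{k+1}2$. A matrix $R\in P_d$ of rank $k$ is the Gram matrix of unit vectors $a_1,\dots,a_d$ spanning $\R^k$. We use two known facts.
\begin{itemize}
\item $R\in S_d^F$ if and only if some centred random vector $V$ in $\R^k$ has $\Cov V=I_k$ and $\ip{a_j}V\sim F$ for all $j$ (\cite[Thm.~2.2]{WWW}, \cite[Lemma~2.1]{Ph}).
\item $R$ is an extreme point of $P_d$ if and only if the $a_ja_j^{\top}$ span the symmetric $k\times k$ matrices \cite{LT}. In that case $d\ge N$.
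\end{itemize}

\begin{lemma}[after \cite{DL}]\label{lem:DL}
The set $S_d^{F_\alpha}$ is convex, increases with $\alpha$, and contains every $R\in P_d$ of rank at most $2\alpha+1$.
\end{lemma}

\begin{proof}
Mixing laws gives convexity. Let $X_\alpha$ have the $\mathrm{Beta}(\alpha,\alpha)$ law on $[-1,1]$, so that $X_\alpha^2\sim\mathrm{Beta}(\frac12,\alpha)$. If $\alpha'>\alpha$ and $Y\sim\mathrm{Beta}(\alpha+\frac12,\alpha'-\alpha)$ is independent, then $\sqrt Y X_\alpha$ has the law of $X_{\alpha'}$. Multiplying a centred vector by $\sqrt Y$ preserves its correlations, which gives monotonicity. For $r\ge2$, every unit projection of a uniform point on the unit sphere of $\R^r$ has the law of $X_{(r-1)/2}$. This realises rank $r$, and rank one is trivial.
\end{proof}

A \emph{ridge sum} with directions $a_1,\dots,a_d$ will mean a function $G(x)=\sum_jf_j(\ip{a_j}x)$ with the $f_j$ real polynomials. Let $B$ and $\Sigma$ be the open unit ball and the unit sphere of $\R^k$, and put
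\[
 \tau(x)=\min_j\bigl(1-|\ip{a_j}x|\bigr),\qquad \Pi=\{\tau\ge0\}.
\]
We write $\delta(Q-h)\,dx$ for surface measure on $\{Q=h\}$ divided by $|\nabla Q|$, and $d\sigma=\delta(|x|^2-1)\,dx$. Both theorems will be reduced to the inequality
\begin{equation}\label{eq:H}
 \int_BG\,\tau^{-1-\eta}\,dx\le C_0\int_\Sigma G\,\tau^{-\eta}\,d\sigma
 \qquad\text{for all ridge sums with $G\ge0$ on $\Pi$}.
\end{equation}
Both sides are finite when $k\ge3$ and $0\le\eta\le\frac14$.

We shall need to magnify small caps. For $e\in\Sigma$ and $0<\rho\le1$ let
\[
 \Phi_{e,\rho}(s,y)=(1-\rho^2s)e+\rho y,\qquad s\in\R,\quad y\in e^\perp\cong\R^{k-1}.
\]
Then $|\Phi_{e,\rho}|^2-1=\rho^2Q_\rho$, where
\[
 Q_\rho(s,y)=|y|^2+\rho^2s^2-2s .
\]
For $0\le\rho\le1$ put $B_\rho=\{Q_\rho<0\}$ and $\Sigma_\rho=\{Q_\rho=0\}$. The latter is an ellipsoid for $\rho>0$ and a paraboloid for $\rho=0$. Given directions $a_1,\dots,a_d$ in $(s,y)$-space, let $\Sigma_\rho^\circ$ be $\Sigma_\rho$ without the finitely many points at which $\nabla Q_\rho$ is parallel to some $a_j$.

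The next lemma moves integrals near the quadric into its interior. It rests on the classical difference equation for sums of ridge functions (see \cite{Pi}).

\begin{lemma}\label{lem:sweep}
Fix $\rho\in[0,1]$, unit vectors $a=(a_1,\dots,a_d)$, a point $x_0\in\Sigma_\rho^\circ$ and a neighbourhood $O$ of $x_0$. There are a ball $W\subset O$ about $x_0$, a compact $K\subset O$ and a constant $C$ such that, for all $(\rho',a')$ near $(\rho,a)$, we have $K\subset B_{\rho'}$ and every ridge sum $G$ with directions $a'$ satisfies the following.
\begin{enumerate}
\item[(a)] $\int_W|G|\le C\int_K|G|$.
\item[(b)] For $\varphi\in C_c^\infty(W)$ and $h\in\R$,
\[
 \int\varphi\,G\,\delta(Q_{\rho'}-h)\,dx=\int G(x)\psi(x,h)\,dx .
\]
Here $\psi$ does not depend on $G$, is smooth in $(x,h,\rho',a')$, vanishes for $x\notin K$, and satisfies $|\partial_h\psi|\le C\|\varphi\|_{C^1}$.
\end{enumerate}
\end{lemma}

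\begin{proof}
Choose $w_j\perp a_j$ with $\ip{\nabla Q_\rho(x_0)}{w_j}<0$. Take them so short that $x_0+\sum_{j\in J}\lambda_jw_j\in O\cap B_\rho$ for all nonempty $J$ and all $\lambda_j\in[1,2]$. For nearby data, replace $w_j$ by its projection onto $(a_j')^\perp$. If $W$ is small, all these translates of $W$ lie in one compact $K\subset O\cap B_{\rho'}$, and $\partial_{w_j}Q_{\rho'}\le-c<0$ on $W$. The product of the $d$ difference operators with steps $\lambda_jw_j$ annihilates $G$, so
\[
 G(x)=\sum_{J\ne\emptyset}(-1)^{|J|+1}\,G\Bigl(x+\sum_{j\in J}\lambda_jw_j\Bigr).
\]
This gives (a). For (b), average each $\lambda_j$ against a smooth probability density with compact support in $(1,2)$. In the term indexed by $J$, pick $j\in J$. The map $(x,\lambda_j)\mapsto(x+\lambda_jw_j,Q_{\rho'}(x))$ is injective on $W\times(1,2)$, because $Q_{\rho'}$ is strictly monotone along $w_j$ in $W$. Its Jacobian has modulus $|\partial_{w_j}Q_{\rho'}|\ge c$. Changing variables by this map produces $\psi$.
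\end{proof}

Now let $k\ge3$, $0<\eta\le\frac14$ and $\alpha=\frac{k-1}2-\eta$. For a polynomial $G$ put
\[
 g(h)=\int G\,\delta(1-|x|^2-h)\,dx,\qquad
 \Lambda(G)=\eta\int_0^\infty\bigl(g(0)-g(h)\bigr)h^{-1-\eta}\,dh ,
\]
where $g(h)=0$ for $h\ge1$. Integration by parts gives $\Lambda(G)=-\int_0^1g'(h)h^{-\eta}dh$. If $G=\ip ax^{2p}$ with $|a|=1$, then $g(h)=\sigma(\Sigma)\frac{(1/2)_p}{(k/2)_p}(1-h)^{p+k/2-1}$ on $[0,1]$, where $(\cdot)_p$ is the rising factorial. Hence
\[
 \Lambda(G)=c_\eta\frac{(1/2)_p}{(k/2-\eta)_p}=c_\eta\,\E X_\alpha^{2p},\qquad
 c_\eta=\frac{\sigma(\Sigma)\Gamma(1-\eta)\Gamma(k/2)}{\Gamma(k/2-\eta)}>0 .
\]
Odd powers contribute nothing, so every ridge sum satisfies
\begin{equation}\label{eq:Lambda}
 \Lambda(G)=c_\eta\sum_j\E f_j(X_\alpha).
\end{equation}

\begin{lemma}\label{lem:transfer}
Given $k\ge3$, $d$ and $C_0$, there is $\eta_0\in(0,\frac14]$ with the following property. If $R$ is an extreme point of $P_d$ of rank $k$, and \eqref{eq:H} holds for its vectors and some $\eta\in(0,\eta_0]$, then $R\in S_d^{F_\alpha}$ for $\alpha=\frac{k-1}2-\eta$.
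\end{lemma}

\begin{proof}
We claim that ridge sums with $G\ge0$ on $\Pi$ satisfy
\begin{equation}\label{eq:lower}
 \Lambda(G)\ge\int_\Sigma G\tau^{-\eta}d\sigma-C\eta\int_BG\tau^{-1-\eta}dx ,
\end{equation}
where, here and in the rest of the proof, $C$ depends only on $k$ and $d$.

Granting this, take $\eta_0\le1/(CC_0)$. Then $\Lambda/c_\eta$ is a positive functional on a subspace of $C(\Pi)$, and it maps $1$ to $1$. By the Hahn--Banach and Riesz theorems it is represented by the law of a random vector $V$ in $\Pi$. By \eqref{eq:Lambda}, each $\ip{a_j}V$ has the moments of $X_\alpha$, and hence its law. Thus $\E V=0$, and extremality forces $\Cov V=(\E X_\alpha^2)I_k$. Rescaling $V$ proves the lemma.

To prove \eqref{eq:lower}, note that $\tau(\theta)=\frac12\dist(\theta,\{\pm a_j\})^2$ on $\Sigma$, and that
\begin{equation}\label{eq:tau}
 \tau(x)=1-|x|+|x|\,\tau(x/|x|).
\end{equation}
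Let $e\in\Sigma$ and $\rho^2=\tau(e)>0$. The function $\ip{a_j}{\Phi_{e,\rho}}$ has $s$-derivative of modulus at most $\rho^2$, and $y$-gradient of length $\rho(1-\ip{a_j}e^2)^{1/2}\ge\rho^2$. So the directions of $G\circ\Phi_{e,\rho}$ make angles at least $\pi/4$ with the normal to $\Sigma_\rho$ at the origin. Such data, with $\rho\in[0,1]$, form a compact set. Lemma~\ref{lem:sweep}, with $x_0=0$ and $O$ the ball of radius $\frac14$, therefore applies to all of them with one $W$ and one $C$. Fix $\gamma\in(0,\frac14]$ with $\{|y|\le\gamma,\ 0\le s\le2\gamma\}\subset W$.

Take a Whitney partition of unity $(\chi_i)$ on $\Sigma\setminus\{\pm a_j\}$, with centres $e_i$ and $\rho_i^2=\tau(e_i)$. We arrange that $\chi_i\ge0$ is supported within distance $\gamma\rho_i$ of $e_i$, that $|\nabla\chi_i|\le C/\rho_i$, and that the balls about the $e_i$ of radius $\frac12\dist(e_i,\{\pm a_j\})$ have overlap at most $C$. The caps
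\[
 K_i=\{x\in B:\ip x{e_i}>1-\rho_i^2/4\}
\]
project radially into these balls. Hence they have bounded overlap, and $\tau\le3\rho_i^2$ on $K_i$ by \eqref{eq:tau}.

Define $g_i$ as $g$, with $G$ replaced by $\chi_i(x/|x|)G$, and put $h_i=\gamma\rho_i^2$. For $0\le h\le h_i$ the integral defining $g_i(h)$ lives in $\Phi_{e_i,\rho_i}(\{|y|\le\gamma,\ 0\le s\le2\gamma\})$. Apply Lemma~\ref{lem:sweep}(b), taking for $\varphi$ the rescaled $\chi_i(x/|x|)$ times a fixed cutoff. Scaling back gives
\[
 |g_i'(h)|\le C\rho_i^{-4}\int_{K_i}G\qquad(0\le h\le h_i).
\]
The contribution of $g_i$ to $\Lambda(G)$ is
\[
 g_i(0)h_i^{-\eta}+\eta\int_0^{h_i}\bigl(g_i(0)-g_i(h)\bigr)h^{-1-\eta}dh-\eta\int_{h_i}^\infty g_i(h)h^{-1-\eta}dh .
\]
On the support of $\chi_i$ we have $h_i\le\tau\le Ch_i$, so the first term lies between $\int\chi_iG\tau^{-\eta}d\sigma$ and $C$ times this. The second has modulus at most $C\eta\int_{K_i}G\tau^{-1-\eta}$. In the third, \eqref{eq:tau} gives $\tau(x)\le C(1-|x|^2)$ on the region of integration, so its modulus is at most $C\eta\int_B\chi_i(x/|x|)G\tau^{-1-\eta}$. These bounds justify summing over $i$, which yields \eqref{eq:lower}.
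\end{proof}

\section{Fourth powers: the numbers $b_k$}\label{sec:b}

The argument of \cite{WWW,Ph} needs neither positive weights nor an exact identity.

\begin{lemma}\label{lem:jensen}
If $F$ is standardised with fourth moment $\kappa<3k/(k+2)$, then $S_d^F\ne P_d$ for all $d\ge b_k$.
\end{lemma}

\begin{proof}
Given $\varepsilon\in(0,1)$, choose unit vectors $a_j$ and real $c_j$ with
\[
 (1-\varepsilon)|x|^4\le\sum_{j=1}^dc_j\ip{a_j}x^4\le(1+\varepsilon)|x|^4 .
\]
The $a_j$ span $\R^k$. Taking expectations at a standard normal vector gives $3\sum c_j\le(1+\varepsilon)k(k+2)$. If their Gram matrix lies in $S_d^F$, the corresponding $V$ gives $\kappa\sum c_j\ge(1-\varepsilon)\E|V|^4\ge(1-\varepsilon)k^2$. For small $\varepsilon$ these inequalities are inconsistent.
\end{proof}

For exact representations with positive weights, part (a) below and the values $11,16,22$ are classical; see \cite[Ch.~9]{Rez}, and \cite{Fl} for complex decompositions. We include what is needed for the real border rank.

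\begin{lemma}\label{lem:b}
Let $k\ge2$.
\begin{enumerate}
\item[(a)] $b_k\ge N$, with equality if and only if $\R^k$ contains $N$ equiangular lines.
\item[(b)] For $k\ge3$, we have $b_k\le b_{k-1}+k+1$ and $b_k\le N+k-3$.
\item[(c)] For $k=2,3,4,5,6,7,8,23,24$, we have $b_k=3,6,11,16,22,28,37,276,301$.
\end{enumerate}
\end{lemma}

\begin{proof}
Recall from \cite{LS} that $N$ equiangular lines in $\R^k$ must have squared cosine $1/(k+2)$, that they exist for $k=2,3,7,23$, and that for $k>3$ they can exist only if $k+2$ is an odd square.

(a) For symmetric $M$, the operator $\frac1{24}(\sum M_{il}\partial_i\partial_l)^2$ sends $\ip ax^4$ to $(a^\top Ma)^2$. It sends $|x|^4$ to $\frac13((\tr M)^2+2\tr M^2)$, a positive definite quadratic form on a space of dimension $N$. So a close approximation to $|x|^4$ needs at least $N$ terms, and with exactly $N$ terms all $c_j$ are positive. With unit vectors $a_j$, the sum $\sum c_j$ is bounded as in Lemma~\ref{lem:jensen}, and a subsequence converges to an exact identity.

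A quartic is determined by its quadratic form in $M$. Hence $N$ unit vectors admit an identity exactly when the functionals $M\mapsto a_j^\top Ma_j$ are orthogonal for the dual of the form above. Their inner products are $\frac32(\ip{a_i}{a_j}^2-\frac1{k+2})$, which proves (a).

(b) Write $x=(t,y)$. Let $u_1,\dots,u_k\in\R^{k-1}$ be the vertices of a centred regular simplex, scaled so that $\sum\ip{u_j}y^2=|y|^2$. As $\varepsilon\to0$,
\[
 \frac1{3\varepsilon^2}\sum_{j=1}^k\bigl(t+\varepsilon\ip{u_j}y\bigr)^4+\Bigl(1-\frac k{3\varepsilon^2}\Bigr)t^4\longrightarrow t^4+2t^2|y|^2=|x|^4-|y|^4 .
\]
This proves the first bound. The second follows by induction from $b_3=6$.

(c) Part (a) settles $k=2,3,7,23$ and gives $b_k\ge N+1$ in the other cases. Part (b) then settles $k=4,8,24$. On $\R^6$ one has $48|x|^4=32\sum_ix_i^4+\sum_\epsilon\ip\epsilon x^4$, where $\epsilon$ runs over the $16$ sign vectors with product $-1$, taken up to overall sign. This has $22$ terms. On the hyperplane $\sum x_i=0$, six of the forms $\ip\epsilon x$ become multiples of coordinates, which leaves $16$.
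\end{proof}

\section{Ridge sums: vanishing on a quadric}\label{sec:quad}

In this section $k\ge4$ and $d\le N+k-4$. We fix $\rho\in[0,1]$ and unit vectors $a_1,\dots,a_d$, which may coincide, and write $Q=Q_\rho$. Let $H$ be the quadratic part of $Q$.

For a real distribution $G$ on an open set $U$, let $E_p(G)$ be the space of forms $v\mapsto\ip{\partial_v^pG}\varphi$, where $\varphi\in C_c^\infty(U)$. Its dimension is the codimension of the annihilator of $G$ among homogeneous constant-coefficient operators of order $p$. Differentiation maps $E_{p+1}(G)$ into $E_p(G)$. Wherever $G$ is smooth, the Taylor terms of degree $p$ of $G$ and of all its derivatives lie in $E_p(G)$.

Any distributional limit of ridge sums whose directions tend to $a_1,\dots,a_d$ satisfies
\begin{gather}
 \partial_{w_1}\cdots\partial_{w_d}G=0\quad\text{whenever $w_j\perp a_j$ for all $j$},\label{eq:prod}\\
 \dim E_p(G)\le d\quad\text{for all $p$}.\label{eq:dim}
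\end{gather}
Indeed, for a ridge sum $E_p$ lies in the span of $d$ powers, and both conditions pass to limits. We study the solutions that vanish to second order on $\Sigma_\rho^\circ$. A smooth function is \emph{flat} on a set if it vanishes there with all its derivatives.

\begin{lemma}\label{lem:flat}
Let $u=Q^pq$, with $q$ smooth near a relatively open $\Omega\subset\Sigma_\rho$. If $E_p(u)$ does not contain all forms of degree $p$, then $u$ is flat on $\Omega$.
\end{lemma}

\begin{proof}
The Taylor term of degree $p$ at $x\in\Omega$ is $q(x)\ip{\nabla Q(x)}v^p$. The unit normals on any open part of $\Omega$ fill an open subset of the sphere, so the corresponding $p$th powers span all forms. Thus $q=0$ on $\Omega$, and $Q^{p+1}$ divides $u$. Since $E_{p+1}(u)$ is again a proper subspace, we may repeat the argument.
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $G=Q^2q$ satisfy \eqref{eq:dim}, with $q$ smooth near a relatively open $\Omega\subset\Sigma_\rho$. If $\rho>0$, all sixth-order derivatives of $G$ are flat on $\Omega$. If $\rho=0$, then $\partial_s^4G$ is flat on $\Omega$.
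\end{lemma}

\begin{proof}
It suffices to prove flatness on a dense set. So we may shrink $\Omega$ and assume either that $q|_\Omega$ is a constant $c$, or that $q|_\Omega$ and its differential vanish nowhere. In the first case $Q^3$ divides $G-cQ^2$, and
\[
 \dim E_3(G-cQ^2)\le d+k<2N\le\tbinom{k+2}3 .
\]
By Lemma~\ref{lem:flat}, $G-cQ^2$ is flat, and we are done. We treat the second case in three steps.

\emph{Step 1: the tangential Hessian of $q$.} At a point of $\Omega$, choose centred affine coordinates $(r,z)\in\R\times\R^{k-1}$ in which $Q=r+|z|^2+\kappa r^2$. Let $q_0+q_1+q_2+\cdots$ be the Taylor series of $q(0,z)$, so that $q_0\ne0$ and $q_1\ne0$. We claim that $q_2\in\R q_1^2$.

Let $\bar E$ be the restriction of $E_3(G)$ to $r=0$. The cubic term of $G$ is divisible by $r$, and is nonzero since it equals $2q_0r|z|^2$ modulo $r^2$. Hence $\dim\bar E\le d-1$. On $r=0$,
\[
 G=|z|^4q,\qquad \partial_rG=2|z|^2q+|z|^4\partial_rq .
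\]
Let $w\in\R^{k-1}$ and $\omega=\ip wz$. Differentiating Taylor terms of these two functions shows that $\bar E$ contains the following cubics, where $\equiv$ is congruence modulo $|z|^2$:
\begin{align}
 \partial_w(q_0|z|^4)&=4q_0|z|^2\omega,\label{eq:c1}\\
 \partial_w^2(q_1|z|^4)&\equiv8\omega^2q_1,\label{eq:c2}\\
 \partial_w\bigl(2q_2|z|^2+\partial_rq(0)|z|^4\bigr)&\equiv4\omega q_2,\label{eq:c3}\\
 \partial_w^3(q_2|z|^4)&\equiv24|w|^2\omega q_2+24\omega^2\partial_wq_2 .\label{eq:c4}
\end{align}
By \eqref{eq:c1} and \eqref{eq:c2}, $\bar E$ contains all cubics in the ideal $(|z|^2,q_1)$. They form a space of dimension $(k-1)+\binom k2-1=N-2$. So the image $\mathcal E$ of $\bar E$ in the graded ring $\mathcal A=\R[z]/(|z|^2,q_1)$ has dimension at most $k-3$.

A positive definite quadratic form in $k-2\ge2$ variables is irreducible over $\R$, so $\mathcal A$ is a domain. Also $\dim\mathcal A_1=k-2$. Consequently $\mathcal E$ contains no space $f\mathcal A_1$ with $0\ne f\in\mathcal A_2$. By \eqref{eq:c3}, $q_2=0$ in $\mathcal A$, that is, $q_2=\beta|z|^2+q_1\lambda$ with $\beta\in\R$ and $\lambda$ linear. Then \eqref{eq:c4} gives $2\beta\omega^3+q_1(w)\omega^2\lambda\in\mathcal E$. Adding a multiple of $\nabla q_1$ to $w$ changes $q_1(w)$ arbitrarily and leaves the class of $\omega$ unchanged. Thus $\mathcal E$ contains both $\beta\mathcal A_3$ and $\lambda\mathcal A_2$. It follows that $\beta=0$ and $\lambda\in\R q_1$, as claimed.

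\emph{Step 2: reduction to one variable.} Regard $\ell=\nabla q$ and $\nu=\nabla Q$ as vector-valued functions on $\Omega$; they are linearly independent. By Step 1, $\mathrm d\ell=\theta_1\ell+\theta_2\nu$ for smooth one-forms $\theta_1,\theta_2$. Exterior differentiation gives $\theta_2\wedge\mathrm d\nu=0$ modulo the span of $\ell$ and $\nu$. Modulo this span, $\mathrm d\nu$ has rank $k-2\ge2$, so $\theta_2=0$. Hence $\ell$ has locally constant direction.

After shrinking $\Omega$, there are therefore a linear function $t$ and a smooth $\phi$ such that $q-\phi(t)$ and its gradient vanish on $\Omega$. Neither $\phi$ nor $\phi'$ vanishes on $t(\Omega)$. Put $\widetilde G=Q^2\phi(t)$, so that $Q^4$ divides $G-\widetilde G$. Every quartic Taylor term of $\widetilde G$ has the form $t^2\cdot(\text{quadratic})+tH\cdot(\text{linear})+cH^2$. Hence
\[
 \dim E_4(G-\widetilde G)\le d+N+k+1<k(k+3)\le\tbinom{k+3}4 ,
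\]
and $G-\widetilde G$ is flat on $\Omega$ by Lemma~\ref{lem:flat}.

\emph{Step 3: the function $\phi$.} If $\rho=0$ and $t$ does not depend on $s$, then $\partial_s^4\widetilde G=0$ and we are done. Otherwise $H$ is positive definite on $\ker t$, and there are affine coordinates $(t,z)$ with $Q=|z|^2+p(t)$. It remains to show that $\phi$ is affine.

Suppose that $\phi''(c)\ne0$, where $c=t(x)$ and $x\in\Omega$. The cubic Taylor terms at $x$ of all derivatives of $\widetilde G$ lie in $E_3(G)$. Since $\widetilde G$ is polynomial in $z$, so do those at $(c,0)$. With $\omega=\ip wz$, and $t$ now denoting the increment, the cubic terms there of $\partial_w^3\widetilde G$, $\partial_w^2\widetilde G$ and $\partial_w\widetilde G$ are
\[
 12\phi''(c)|w|^2t^2\omega,\qquad
 \phi'(c)\,t\,(8\omega^2+4|w|^2|z|^2)+c_1|w|^2t^3,\qquad
 4\phi(c)\omega|z|^2+c_2t^2\omega
\]
for constants $c_1,c_2$. Comparing lowest powers of $t$, these span a space of dimension at least $(k-1)+\binom k2+(k-1)=N+k-2>d$. This contradicts \eqref{eq:dim}.
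\end{proof}

Our limits will at first only be measures, so we need a regularity statement. We use two standard facts \cite[Thms.~8.3.1 and 8.2.4]{Ho}. First, if $Du$ is smooth, the wave front set of $u$ lies in the characteristic set of $D$. Second, a distribution can be restricted to a hypersurface whose conormals avoid its wave front set, and the wave front set of the restriction lies in the restriction of the original one. By the first fact, a solution of \eqref{eq:prod} has wave front directions only among the $\pm a_j$. By the second, it can be restricted to $\Sigma_\rho^\circ$, as can its derivatives.

\begin{lemma}\label{lem:smooth}
Let $G$ be a distribution near $\Sigma_\rho^\circ$ satisfying \eqref{eq:prod} and \eqref{eq:dim}. If $G$ and $\nabla G$ restrict to zero on $\Sigma_\rho^\circ$, then $G$ is smooth near $\Sigma_\rho^\circ$.
\end{lemma}

\begin{proof}
Fix $x_0\in\Sigma_\rho^\circ$ and one of the directions, $a$. Use orthonormal coordinates $(t,z)$ with $t=\ip ax$. Cut $G$ off near $x_0$, and apply a real even Fourier multiplier of order zero which, at large frequencies, is $1$ in a cone about $\R a$ and $0$ in cones about the other lines $\R a_j$. On a small box about $x_0$ this gives $G=G'+G''$, where $G'$ has only the wave front directions $\pm a$, and $G''$ only the others. Moreover $DG'$ is smooth for every constant-coefficient $D$ with $DG=0$. It suffices to prove that $G'$ is smooth near $x_0$.

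In \eqref{eq:prod}, the factors with $a_j$ not parallel to $a$ can be chosen noncharacteristic at $\pm a$. Thus all $z$-derivatives of $G'$ of order $d$ are smooth. Integrating in $z$, and moving a smooth function into $G''$, we may assume that
\[
 G'=\sum_{|\beta|<d}z^\beta g_\beta(t).
\]
Fix $c$ near $t(x_0)$, and let $\mathcal H^m$ be the space of germs at $c$ of the Sobolev class of order $m\in\mathbb Z$. We show that all $g_\beta$ lie in every $\mathcal H^m$. As $c$ is arbitrary, this will finish the proof.

If not, choose $m$ such that all $g_\beta$ lie in $\mathcal H^{m-1}$ but not all lie in $\mathcal H^m$. In $\mathcal H^{m-1}/\mathcal H^m$ they generate a nonzero, finitely generated module over the local ring of smooth germs at $c$. By Nakayama's lemma, this module has a nonzero linear functional $\pi$ with $\pi(fg)=f(c)\pi(g)$ for smooth $f$. Put
\[
 u(z)=\sum_\beta\pi(g_\beta)z^\beta ,
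\]
a nonzero polynomial.

The section $\Sigma'=\Sigma_\rho\cap\{t=c\}$ has dimension $k-2\ge2$, and the Gauss map of $\Sigma_\rho$ is an immersion. So the box contains a point $x_1\in\Sigma'$ at which $\nabla Q$ lies in none of the planes spanned by $a$ and another $a_j$. Near $x_1$, the restrictions of $G'$ and $G''$ to $\Sigma_\rho$ have disjoint wave front sets and sum to zero. Hence both are smooth, and the same holds for $\nabla_zG'$. Parametrise $\Sigma_\rho$ there by $(t,\zeta)\mapsto(t,z(t,\zeta))$. For each $\zeta$, the distribution $\sum z(t,\zeta)^\beta g_\beta(t)$ is smooth, and applying $\pi$ gives $u(z(c,\zeta))=0$. Likewise $\nabla u(z(c,\zeta))=0$.

Thus $u$ vanishes to second order on an open part of $\Sigma'$, which is an ellipsoid or paraboloid in $\R^{k-1}$. Lemma~\ref{lem:flat} and computation \eqref{eq:c1} apply to $\Sigma'$ without change. As $u$ is not flat, $E_2(u)$ contains all quadratic forms, and so $E_1(u)$ and $E_0(u)$ are also full. If $u$ vanishes to third order on this part, $E_3(u)$ is full. Otherwise \eqref{eq:c1} gives $\dim E_3(u)\ge k-2$. In either case
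\begin{equation}\label{eq:count}
 \sum_{i=0}^3\dim E_i(u)\ge1+(k-1)+\tbinom k2+(k-2)=N+k-2 .
\end{equation}

Now let $D=\sum_{l=i}^3\partial_t^{3-l}D_l$ annihilate $G$, where $D_l$ is homogeneous of order $l$ in $\partial_z$. Since $DG'$ is smooth, the coefficients of $\partial_t^{3-i}D_iG'$ lie in $\mathcal H^{m-3+i}$. Those of $D_iG'$ then lie in $\mathcal H^m$, and so $D_iu=0$. Filtering the operators $D$ by the index $i$, we conclude that $\dim E_3(G)$ is at least the sum in \eqref{eq:count}. This contradicts \eqref{eq:dim}.
\end{proof}

\begin{lemma}\label{lem:unique}
Let $u$ be a distribution satisfying \eqref{eq:prod} on a neighbourhood of $B_\rho\cup\Sigma_\rho^\circ$. If $u$ is smooth near $\Sigma_\rho^\circ$ and flat on it, then $u=0$ on a neighbourhood of $B_\rho\cup\Sigma_\rho^\circ$.
\end{lemma}

\begin{proof}
Near a point of $\Sigma_\rho^\circ$, choose all $w_j$ transversal to $\Sigma_\rho$. Integrating from $\Sigma_\rho$ along $w_1,\dots,w_d$ in turn shows that $u=0$ there.

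Next let the $w_j\perp a_j$ be arbitrary. On the convex set $B_\rho$, the distribution $\partial_{w_2}\cdots\partial_{w_d}u$ depends only on $\ip{a_1}x$. Every hyperplane meeting $B_\rho$ meets $\Sigma_\rho$ in infinitely many points, hence meets $\Sigma_\rho^\circ$, near which $u=0$. So this distribution vanishes on $B_\rho$. Remove the other factors in the same way.
\end{proof}

\section{Beta margins: every dimension}\label{sec:main}

\begin{theorem}\label{thm:main}
For every $k\ge2$ there is $\varepsilon_k>0$ such that, for $\frac{k-1}2-\varepsilon_k<\alpha<\frac{k-1}2$,
\[
 S_d^{F_\alpha}=P_d\qquad\Longleftrightarrow\qquad d<b_k .
\]
Consequently, for all $k\ge2$ and $d\ge1$, the following are equivalent:
\begin{enumerate}
\item[(i)] $d\ge b_k$;
\item[(ii)] $S_d^F\ne P_d$ for every standardised $F$ with fourth moment below $3k/(k+2)$;
\item[(iii)] $S_d^{F_\alpha}\ne P_d$ for every $\alpha<(k-1)/2$.
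\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:jensen} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) follows from the fourth moment of $F_\alpha$. It remains to prove that $S_d^{F_\alpha}=P_d$ when $d<b_k$ and $\alpha$ is close to $(k-1)/2$.

By Lemma~\ref{lem:b}, $d<\binom{k+2}2$, so the extreme points of $P_d$ have rank at most $k$. By Lemma~\ref{lem:DL}, only those of rank exactly $k$ need attention. There are none if $k\le3$, so we may assume that $k\ge4$ and $d\le N+k-4$. By Lemma~\ref{lem:transfer}, it is enough to prove \eqref{eq:H} with one $C_0$ for all unit vectors $a_1,\dots,a_d$ and all $\eta\in[0,\frac14]$.

Suppose that \eqref{eq:H} fails with $C_0=i$ for each $i\ge1$. We may take the counterexamples $G$ to be even, since passing to the even part changes neither side.

\emph{Step 1: choosing a scale.} For the $i$th counterexample, let $\mu_l$ and $\lambda_l$ be the contributions of the layer $\{2^{l-1}<\tau\le2^l\}$, $l\le0$, to the integrals over $B$ and $\Sigma$ in \eqref{eq:H}. Then $\sum(\mu_l+i\lambda_l)\le2\sum\mu_l$. Since $\sum_{l\in\mathbb Z}2^{-|l|/2}<6$, summing over $n\le0$ shows that some $n$ satisfies
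\[
 0<\sum_l2^{-|l-n|/2}(\mu_l+i\lambda_l)\le12\mu_n .
\]
Choose $e\in\{\pm a_j\}$ so that the part of layer $n$ on which $\tau=1-\ip ex$ contributes at least $\mu_n/(2d)$. Put $\rho_i^2=2^n$ and $\tau_i=\rho_i^{-2}\tau\circ\Phi_{e,\rho_i}$, so that $\tau_i\le s$. Under $\Phi_{e,\rho_i}$ the two integrals scale by the same factor. Hence a positive multiple $G_i$ of $G\circ\Phi_{e,\rho_i}$ satisfies, for $l\in\mathbb Z$ and $A_l=\{2^{l-1}<\tau_i\le2^l\}$,
\begin{gather}
 \int_{B_{\rho_i}\cap A_l}G_i\tau_i^{-1-\eta_i}+i\int_{A_l}G_i\tau_i^{-\eta_i}\,\delta(Q_{\rho_i})\le12\cdot2^{|l|/2},\label{eq:layers}\\
 \int_{B_{\rho_i}\cap\{1/2\le\tau_i\le s\le1\}}G_i\ge\frac1{8d}.\label{eq:mass}
\end{gather}
Summing the layers in \eqref{eq:layers} gives
\begin{equation}\label{eq:growth}
 \int_{B_{\rho_i}\cap\{s\le L\}}G_i\le CL^2\qquad(L\ge1).
\end{equation}

\emph{Step 2: passing to the limit.} Along a subsequence, $\rho_i\to\rho\in[0,1]$ and the unit directions of the $G_i$ converge. Define $\Sigma_\rho^\circ$ using their limits. The function $\tau_i$ is the minimum of the affine functions
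\[
 \tfrac12\ip{\nabla Q_{\rho_i}(p)}{p-(s,y)}=s_p+s-\rho_i^2s_ps-\ip{y_p}y ,
\]
where $p=(s_p,y_p)\in\Sigma_{\rho_i}$ runs over the preimages of the $\pm a_j$. We may assume that each $p$ converges or tends to infinity. In the latter case $\rho=0$, and the affine function tends to $+\infty$ locally uniformly because $|y_p|^2\le2s_p$.

The finite limits are exactly the points of $\Sigma_\rho\setminus\Sigma_\rho^\circ$. Indeed, the $p$ are the points whose normals are parallel to the directions of $G_i$, and the Gauss map is a local diffeomorphism depending smoothly on $\rho$. By strict convexity, $\tau_i$ therefore converges locally uniformly to a function that is positive on $B_\rho\cup\Sigma_\rho^\circ$ and zero on $\Sigma_\rho\setminus\Sigma_\rho^\circ$. In particular, $G_i\ge0$ near each point of $B_\rho\cup\Sigma_\rho^\circ$ for large $i$.

By \eqref{eq:growth} and Lemma~\ref{lem:sweep}(a), the $G_i$ are bounded in $L^1$ near each such point. So a subsequence converges weakly, on a neighbourhood of $B_\rho\cup\Sigma_\rho^\circ$, to a measure $G_\infty\ge0$ satisfying \eqref{eq:prod} and \eqref{eq:dim}. The regions in \eqref{eq:mass} are uniformly bounded and accumulate only on a compact subset of $B_\rho\cup\Sigma_\rho^\circ$. Hence
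\begin{equation}\label{eq:nonzero}
 G_\infty(B_\rho\cup\Sigma_\rho^\circ)>0 .
\end{equation}

Let $\varphi\ge0$ be a test function supported close to a point of $\Sigma_\rho^\circ$. By Lemma~\ref{lem:sweep}(b), $\int\varphi G_i\,\delta(Q_{\rho_i}-h)$ converges uniformly to a smooth function $\gamma(h)\ge0$, which is the density of the image of $\varphi G_\infty$ under $Q_\rho$. By \eqref{eq:layers}, $\gamma(0)=0$, and nonnegativity gives $\gamma'(0)=0$. Thus $G_\infty$ and its gradient restrict to zero on $\Sigma_\rho^\circ$. By Lemma~\ref{lem:smooth}, $G_\infty$ is smooth near $\Sigma_\rho^\circ$, and Lemma~\ref{lem:rigid} applies.

\emph{Step 3: the paraboloid.} Suppose that $\rho=0$. Lemmas~\ref{lem:rigid} and~\ref{lem:unique} give $\partial_s^4G_\infty=0$ on $B_0$. With $h=-Q_0$, we can therefore write $G_\infty=\sum_{l=0}^3h^lu_l(y)$ on $B_0$, for distributions $u_l$. The bound \eqref{eq:growth} forces $u_3=u_2=0$. Near $\Sigma_0^\circ$ we have $G_\infty=O(h^2)$, so $u_0$ and $u_1$ vanish there too. Hence $G_\infty$ is flat on $\Sigma_0^\circ$, and Lemma~\ref{lem:unique} contradicts \eqref{eq:nonzero}.

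\emph{Step 4: the ellipsoid.} Suppose that $\rho>0$. By Lemmas~\ref{lem:rigid} and~\ref{lem:unique}, $G_\infty$ is a polynomial of degree at most $5$ near $B_\rho\cup\Sigma_\rho^\circ$. It is divisible by $Q_\rho^2$ and is even about the centre of the ellipsoid. So $G_\infty=cQ_\rho^2$, with $c>0$ by \eqref{eq:nonzero}. For $\varphi\in C_c^\infty(B_\rho)$ with integral $1$,
\[
 \ip{\partial_v^4G_i}\varphi\longrightarrow24c\,H(v)^2 ,
\]
where $H$ is the quadratic part of $Q_\rho$. The left side is a real linear combination of $d$ fourth powers of linear forms in $v$, and $H$ is positive definite. A linear change of variables gives $b_k\le d$, a contradiction.
\end{proof}

Lemma~\ref{lem:b} now gives the following.

\begin{corollary}
Let $k\ge2$ and $\binom{k+1}2\le d<\binom{k+2}2$. The range $\alpha\ge(k-1)/2$ in \eqref{eq:sph} is best possible if and only if $d\ge b_k$. For $d=\binom{k+1}2$, this holds if and only if $\R^k$ contains $d$ equiangular lines. Among the dimensions $3\le d\le45$, it fails exactly for $d=10,15,21,36,45$.
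\end{corollary}

\begin{remark}
The interval for $k=4$ does not extend to the uniform law. In suitable orthonormal coordinates, deleting the first of Phillips's eleven vectors leaves precisely the ten vectors of Wang and Zhang \cite{WZ}. Reznick's identity then reads
\[
 \tfrac32\sum_{j=1}^{10}\ip{a_j}x^4=2|x|^4-x_1^4\ge\bigl(x_1^2+\sqrt2\,(x_2^2+x_3^2+x_4^2)\bigr)^2 .
\]
By Jensen's inequality, $S_{10}^F=P_{10}$ requires a fourth moment of at least $(1+3\sqrt2)^2/15$. So the infimum of those $\alpha$ with $S_{10}^{F_\alpha}=P_{10}$ lies strictly between $1.069$ and $\frac32$.
\end{remark}

\section{Beta margins: a single matrix}\label{sec:single}

When the matrix is fixed, its directions cannot collide, and no bound on $d$ is needed.

\begin{theorem}\label{thm:single}
Let $R$ be an extreme point of $P_d$ of rank $k\ge3$, with unit vectors $a_1,\dots,a_d$. Then $R\in S_d^{F_\alpha}$ for some $\alpha<(k-1)/2$ if and only if no nonzero ridge sum with these directions is nonnegative on $\Pi$ and zero on $\Sigma$.
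\end{theorem}

\begin{proof}
($\Rightarrow$) By Lemma~\ref{lem:DL} we may assume that $\alpha=\frac{k-1}2-\eta$ with $0<\eta\le\frac14$. There is a random vector $V$ in $\Pi$ with every $\ip{a_j}V$ distributed as $X_\alpha$. A ridge sum $G$ as in the statement would have $\Lambda(G)=c_\eta\E G(V)\ge0$ by \eqref{eq:Lambda}. But it has $g(0)=0$, while $g$ is nonnegative and not identically zero on $(0,1)$. So $\Lambda(G)<0$.

($\Leftarrow$) By Lemma~\ref{lem:transfer}, it suffices to prove \eqref{eq:H} uniformly in $\eta\in[0,\frac14]$. Constants may now depend on the $a_j$, and we discard vectors so that no two are parallel. Let $\theta$ be uniform on $\Sigma$, and put $t_j=\ip{a_j}\theta$, $\tau_j(x)=1-|\ip{a_j}x|$ and $\|f\|_\eta=\E[|f(t_1)|\tau_1(\theta)^{-\eta}]$. We have
\begin{equation}\label{eq:slices}
 \E[\tau_i(\theta)^{-\eta}\mid t_j]\le C\quad(i\ne j),\qquad
 \int_B|f(\ip{a_j}x)|\,\tau_i^{-1-\eta}dx\le C\|f\|_\eta\quad(\text{all }i,j).
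\end{equation}
For $i=j$, compare the slice volume, proportional to $(1-t^2)^{(k-1)/2}$, with the density of $t_j$, proportional to $(1-t^2)^{(k-3)/2}$. For $i\ne j$, the function $\tau_i$ is bounded below on slices $\ip{a_j}x=t$ with $|t|$ near $1$. On the other slices, the first bound holds because $\dist(\cdot,\pm a_i)^{-1/2}$ has bounded integrals on spheres of dimension $k-2\ge1$. The second holds because $\{\tau_i\le u\}$ meets each slice of $B$ in volume $O(u^{k/2})$, and $k/2>\frac54$.

Writing $f_i=G-\sum_{j\ne i}f_j$ and using \eqref{eq:slices}, we obtain
\[
 \int_BG\tau^{-1-\eta}dx\le C\sum_i\|f_i\|_\eta\le C\int_\Sigma G\tau^{-\eta}d\sigma+C\sum_j\|f_j\|_0 .
\]
It remains to show that every ridge sum with $G\ge0$ on $\Pi$ has a representation with $\sum\|f_j\|_0\le C\,\E G(\theta)$. If not, there are such $G_n$ with $\E G_n(\theta)\to0$, represented by tuples $f^n$ of norm $1$, and having no representation of norm less than $\frac12$.

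For $i\ne j$ let $K_{ij}f(t)=\E[f(t_j)\mid t_i=t]$, and put $K_{ii}=0$. Each $K_{ij}$ with $i\ne j$ is a reversible Markov operator. Its kernel at $t$ is the law of $ct+\sqrt{(1-c^2)(1-t^2)}\,\xi$, where $c=\ip{a_i}{a_j}\in(-1,1)$ and $\xi$ is a coordinate of a uniform point on the sphere of $\R^{k-1}$. This law is continuous in total variation for $t\in(-1,1)$, and has no atom at $\pm1$ for any $t\in[-1,1]$. By dominated convergence, the composition of two such kernels is continuous in total variation on all of $[-1,1]$, so it defines a compact operator on $L^1$. Thus the matrix $K=(K_{ij})$ has compact square.

Now $(I+K)f^n=(\E[G_n(\theta)\mid t_i])_i\to0$, and so $f^n-K^2f^n\to0$. A subsequence therefore converges to a tuple $f$ with $\sum f_j(t_j)=0$ almost surely. Let
\[
 Z_p(t)=\E\bigl(t+\mathrm i\sqrt{1-t^2}\,\xi\bigr)^p
\]
be the normalised Gegenbauer polynomials, and $\hat f_j(p)$ the coefficients of $f_j$ in this basis. Projecting onto spherical harmonics of degree $p$ and evaluating at $a_i$ gives $\sum_jZ_p(\ip{a_i}{a_j})\hat f_j(p)=0$. The matrix of this system tends to the identity as $p\to\infty$, so every $f_j$ is a polynomial.

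The ridge sum defined by $f$ vanishes on $\Sigma$. It is nonnegative on $\Pi$, being the limit of the $G_n$ locally in $L^1$ on the interior of $\Pi$. By hypothesis it is zero. Then $f^n-f$ represents $G_n$ with norm tending to $0$, a contradiction.
\end{proof}

\begin{corollary}
Let $k\ge3$ and $d\ge\binom{k+1}2$. For almost every choice of $d$ unit vectors in $\R^k$, their Gram matrix lies in $S_d^{F_\alpha}$ for some $\alpha<(k-1)/2$ if and only if $d<\binom{k+3}4$.
\end{corollary}

\begin{proof}
The Gram matrix is almost always extreme of rank $k$. If $d\ge\binom{k+3}4$, the fourth powers almost always span all quartics. Then $(|x|^2-1)^2$ is a ridge sum, and Theorem~\ref{thm:single} applies.

Now let $d<\binom{k+3}4$. All but finitely many points of $\Sigma$ are interior to $\Pi$, so a nonzero ridge sum as in Theorem~\ref{thm:single} is divisible by $(|x|^2-1)^2$. Its leading form, of degree $p\ge4$, gives a linear dependence among the $\ip{a_j}x^p$ modulo multiples of $|x|^4$. The quotient space has dimension
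\[
 \sum_{l=0}^3\binom{k+p-2-l}{k-2}\ge\binom{k+3}4-1\ge d
\]
and is spanned by $p$th powers. So for each $p$ such a dependence occurs only on a null set, and there are countably many $p$.
\end{proof}

\end{document}
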